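# Approximately Random Samples and the Minimax Rate of Partial Least Squares Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Forzani bounded the prediction error of partial least squares (PLS) in normal regressions with one component. When the noise eigenvalues are bounded and the signal eigenvalue $\lambda$ is bounded away from 0, their bound has order $n^{-1/2}+\sqrt{p/n}/\lambda+p/(n\lambda)$. The last term is a bias that can be removed under random sampling. We show that no linear prediction rule can remove it if the joint covariance of the cases is known only to be within a factor $1\pm\delta$ of that for a random sample, for any fixed $\delta>0$. PLS keeps its rate in such samples, so it is rate-minimax whenever the bound tends to 0. When $p=O(n\lambda)$ we find the minimax rate for vanishing $\delta$ as well: the last term is multiplied by $\delta^2+\delta/\sqrt n$. When a few noise eigenvalues grow like $p$, a rescaled ridge fit can improve the PLS rate.

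**Key Words:** Abundant regressions, Dependent cases, Minimax lower bounds, Wishart distribution.

## 1 Introduction

Big datasets are seldom exact random samples. Calibration specimens are blended from common stocks, study subjects are distantly related, and measurements share instruments. We usually hope that slight departures from random sampling will affect only the constants in our error bounds. In high dimensions they can change which methods are optimal.

Cook and Forzani (2018), hereafter CF, remarked that large data often fail to be independent and identically distributed. Their analysis of PLS was for a random sample of $n$ cases on $p$ predictors. With one component, signal eigenvalue $\lambda\gtrsim1$ and bounded noise eigenvalues, they found a prediction error of order at most

$$n^{-1/2}+\frac{1}{\lambda}\sqrt{\frac pn}+\frac{p}{n\lambda}. \tag{1}$$

We call the last summand the *trace term*. It exceeds the second summand when $p>n$, and it is the reason that CF needed $\lambda\gg p/n$. Extensions and refinements were given by Cook and Forzani (2019), Castelli et al. (2023) and Basa et al. (2024). We ask how far (1) can be improved, and two lines of work bear on the answer.

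**Bias corrections.** The trace term arises because noise inflates the sample eigenvalues. Dicker and Foster (2013) corrected this inflation for principal component regression with one factor, and Zhao (2026) did so for general noise spectra. Deleting the diagonal of the Gram matrix serves the same purpose in other problems (Chen and Qin, 2010; Ndaoud, 2022). These results concern independent cases, and they suggest that the trace term is a repairable defect of PLS.

**Dependent cases.** Efron (2009) showed that correlation between variables can mimic correlation between cases. Atanasov et al. (2024) showed that generalized cross-validation for ridge regression fails with correlated cases. The ratio $p/(n\lambda)$ appears in the upper bounds of Bai and Ng (2023) for weak factor models with dependent errors, and Zhu (2019) gave lower bounds for estimating a single entry in a weak factor model. We know of no published lower bound showing that the trace term is necessary for prediction.

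We prove such a bound for normal one-component regressions and linear prediction rules. If the sample may depart from a random one by a fixed relative amount $\delta$, however small, then all three terms in (1) are necessary and ordinary PLS attains them. The least favorable samples have between-case correlations of order only $\delta(\log n/n)^{1/2}$.

Both halves of "independent and identically distributed" must be in doubt for this to happen. If either holds exactly, root-$n$ prediction is possible whenever $\lambda\gtrsim\sqrt p$. If both hold only approximately and $\lambda$ is below a small multiple of $\delta^2p/n$, one cannot even tell whether the predictors carry any information about the response.

## 2 Regression and sampling

### 2.1 Linear regression

Let $Z=(Y,X^T)^T\sim N(0,\Gamma)$ with $X\in\mathbb R^p$ and $\Gamma>0$. Write $\Sigma=\mathrm{var}(X)$, $\sigma=\mathrm{cov}(X,Y)$ and $\beta=\Sigma^{-1}\sigma$. The regression has *one component* if $\Sigma\sigma=\lambda\sigma$, so that

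$$\Sigma=\lambda\ell\ell^T+\ell_0\Omega_0\ell_0^T,\qquad \ell=\sigma/|\sigma|,$$

with $(\ell,\ell_0)$ orthogonal. The eigenvalues $\omega_j$ of $\Omega_0$ are the noise eigenvalues. Unless stated otherwise, regressions have one component, $1\le\mathrm{var}(Y)\le4$ and $0.1\le R^2\le0.9$, where $R^2=\beta^T\Sigma\beta/\mathrm{var}(Y)$. Then $\sigma^T\sigma\asymp\lambda$. We measure the noise by

$$c_k=1+\sum_j(\omega_j/\lambda)^k,\qquad d_k=1+\sum_j\min(1,\omega_j/\lambda)^k.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|v\|_M^2=v^TMv$. The Wishart distribution with identity scale of order $n$ and $q$ degrees of freedom is $W(I_n,q)$.

### 2.2 Approximately random samples

Let $0\le\delta\le1$. We call $Z_1,\dots,Z_n$ a *$\delta$-sample* from $\Gamma$ if the stacked vector is normal with mean 0 and its covariance $V$ satisfies

$$\frac1n\sum_{i=1}^n\mathrm{var}(Z_i)=\Gamma,\qquad (1-\delta)\,I_n\otimes\Gamma\le V\le(1+\delta)\,I_n\otimes\Gamma. \tag{2}$$

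The first condition makes $\hat\Gamma=n^{-1}\sum_iZ_iZ_i^T$ unbiased. The second says that every linear function of the data has variance within a factor $1\pm\delta$ of its variance under random sampling. A $0$-sample is a random sample. The blocks of $\hat\Gamma$ are denoted by $\hat\sigma$ and $\hat\Sigma$, and the data by $\mathbf y\in\mathbb R^n$ and $\mathbf X\in\mathbb R^{n\times p}$.

### 2.3 A latent variable model

For $\theta\ge1$, let $\mathcal B(p,\theta)$ be the class of regressions with $\theta/4\le\lambda\le6\theta$ and $\|\Omega_0\|\le2$. On this class $c_k=O(1+p/\theta^k)$. Our lower bound uses only the subclass $\mathcal L(p,\theta)$ in which

$$\Sigma=\gamma\gamma^T+\pi^2I_p,\quad \sigma\in\mathrm{span}(\gamma),\quad \theta/4\le|\gamma|^2\le4\theta,\quad 1/2\le\pi^2\le2.$$

This is the latent variable model of CF.

To sample from it, fix $\Theta\in\mathbb R^p$ and positive definite $n\times n$ matrices $A$ and $B$, and set

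$$\mathbf X=\nu\Theta^T+\mathbf N,\qquad \mathbf y=\nu+\epsilon. \tag{3}$$

Here $\nu\sim N(0,B)$, $\epsilon\sim N(0,I_n)$, the columns of $\mathbf N$ are $N(0,A)$, and all of these vectors are independent. With $\bar a=\mathrm{tr}(A)/n$ and $\bar b=\mathrm{tr}(B)/n$, the average covariance $\Gamma$ has

$$\mathrm{var}(Y)=1+\bar b,\quad \sigma=\bar b\Theta,\quad \Sigma=\bar b\Theta\Theta^T+\bar aI_p,\quad \Theta^T\beta=\frac{\bar b|\Theta|^2}{\bar a+\bar b|\Theta|^2}. \tag{4}$$

Moreover $V=B\otimes\Gamma_1+A\otimes\Gamma_2+I_n\otimes\Gamma_3$ and $\Gamma=\bar b\Gamma_1+\bar a\Gamma_2+\Gamma_3$, with each $\Gamma_j\ge0$. Thus (3) is a $\delta$-sample whenever the eigenvalues of $A/\bar a$ and $B/\bar b$ lie in $[1-\delta,1+\delta]$.

For instance, suppose that $m$ stock materials are drawn at random and each case is a linear combination of them, with an $n\times m$ weight matrix $G/\sqrt m$. If the response has its own measurement error, we get (3) with $A=B=GG^T/m$. This is essentially our least favorable sample.

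## 3 Partial Least Squares

### 3.1 PLS review

Least squares regression of $Y$ on a single score $w^TX$ gives

$$\hat\beta(w)=w\,(w^T\hat\sigma)/(w^T\hat\Sigma w).$$

One-component PLS is $\hat\beta_{\rm pls}=\hat\beta(\hat\sigma)$. We also use the rescaled ridge estimator $\hat\beta_\kappa=\hat\beta\{(\hat\Sigma+\kappa I)^{-1}\hat\sigma\}$ from continuum regression (Björkström and Sundberg, 1999).

In our notation, Theorem 1 of CF gives the order $\sqrt{c_2/n}+c_1/n+\sqrt{c_3}/n$ for PLS in random samples, provided that this tends to 0. Since $c_3\le c_2^{3/2}$, the third summand is dominated by the first.

### 3.2 Technical objective

As in CF, the error of a linear rule at an independent $X_N\sim N(0,\Sigma)$ is $D_N=(\hat\beta-\beta)^TX_N$. Given the data, $D_N\sim N(0,L^2)$, where

$$L=L(\hat\beta)=\|\hat\beta-\beta\|_\Sigma .$$

So $D_N$ and $L$ have the same order in probability. An estimator may be any function of the data, possibly randomized, and it may depend on $(p,\theta,\delta)$.

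Limits are taken as $n\to\infty$, with all other quantities free to vary with $n$. Our upper bounds hold along arbitrary sequences of regressions and $\delta$-samples, and so they are uniform. A sequence $r$ is *out of reach* for a class if no estimator has $L=o_p(r)$ uniformly over the $\delta$-samples from that class. It is the *minimax rate* if, in addition, some estimator has $L=O_p(r)$ uniformly. Throughout,

$$\eta=\delta^2+\delta/\sqrt n .$$

### 3.3 Upper bounds

We first show that the bound of CF does not need random sampling.

**Proposition 1** *For a $\delta$-sample, a fixed vector $a$ and a fixed matrix $M$, let $S=M\Gamma M^T$. Then*

$$E|M(\hat\Gamma-\Gamma)a|^2\le 8n^{-1}(a^T\Gamma a)\,\mathrm{tr}\,S, \tag{5}$$

$$E\|M(\hat\Gamma-\Gamma)M^T\|\le8(\|S\|\,\mathrm{tr}\,S/n)^{1/2}+4\,\mathrm{tr}\,S/n. \tag{6}$$

The proofs of Propositions 1–3 are in the Supplement.

Rescaling $X$, and $\kappa$ with it, does not change $L$. We may therefore take $\lambda=1$ when proving upper bounds, so that $\sigma=\beta$ and $|\beta|\asymp1$. For a nonrandom $\kappa\asymp1$, put

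$$T=\Sigma+\kappa I,\qquad \Psi=T^{-1/2}(\hat\Sigma-\Sigma)T^{-1/2}.$$

Since $\mathrm{tr}\{(T^{-1}\Sigma)^k\}=O(d_k)$ for $k=1,2$, Proposition 1 gives, when $d_1\le n$,

$$\|\Psi\|+|T^{-1/2}(\hat\sigma-\sigma)|+|T^{-1/2}(\hat\Sigma-\Sigma)\beta|=O_p(\sqrt{d_1/n}). \tag{7}$$

**Lemma 1** *Let $\lambda=1$ and $\max(n^{-1/2},d_1/n)\le\varepsilon\to0$. Suppose that $w=\beta+e$ with $\|e\|_\Sigma=O_p(\varepsilon)$ and $\|e\|_T^2=O_p(\varepsilon)$. Then $L\{\hat\beta(w)\}=O_p(\varepsilon)$.*

PROOF. We have

$$w^T\hat\sigma-\beta^T\Sigma\beta=\beta^T(\hat\sigma-\sigma)+e^T\Sigma\beta+e^T(\hat\sigma-\sigma),$$

$$w^T\hat\Sigma w-\beta^T\Sigma\beta=\beta^T(\hat\Sigma-\Sigma)\beta+2e^T\Sigma\beta+2e^T(\hat\Sigma-\Sigma)\beta+e^T\hat\Sigma e.$$

In each line the first term is $O_p(n^{-1/2})$ by (5), the second is $O(\|e\|_\Sigma)$, and the third is $O_p(\|e\|_T\sqrt{d_1/n})$ by (7). Also $e^T\hat\Sigma e\le(1+\|\Psi\|)\|e\|_T^2$. All terms are $O_p(\varepsilon)$, so $\hat\beta(w)=\{1+O_p(\varepsilon)\}w$. □

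For PLS, take $\kappa=1$ and $e=\hat\sigma-\sigma$. By (5), $\|e\|_\Sigma^2=O_p(c_2/n)$ and $|e|^2=O_p(c_1/n)$. Lemma 1 then applies with $\varepsilon=\sqrt{c_2/n}+c_1/n$.

For the ridge direction, take $w=(1+\kappa)(\hat\Sigma+\kappa I)^{-1}\hat\sigma$. Then

$$(\hat\Sigma+\kappa I)e=g:=(1+\kappa)(\hat\sigma-\sigma)-(\hat\Sigma-\Sigma)\beta .$$

Hence $T^{1/2}e=(I+\Psi)^{-1}T^{-1/2}g$, and (7) gives $\|e\|_T=O_p(\sqrt{d_1/n})$ when $d_1/n\to0$. Since $e=T^{-1}g-T^{-1/2}\Psi T^{1/2}e$, it follows from (5) and (7) that

$$\|e\|_\Sigma\le\|T^{-1}g\|_\Sigma+\|\Psi\|\,\|e\|_T=O_p(\sqrt{d_2/n}+d_1/n).$$

A second application of Lemma 1 completes the proof of the following theorem.

**Theorem 1** *For $\delta$-samples with $0\le\delta\le1$, each bound below holds provided that its order tends to 0.*

I. $L(\hat\beta_{\rm pls})=O_p(\sqrt{c_2/n}+c_1/n)$.

II. $L(\hat\beta_\kappa)=O_p(\sqrt{d_2/n}+d_1/n)$ *for nonrandom $\kappa\asymp\lambda$.*

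The theorem also holds for centered data. Indeed $\mathrm{var}(\bar Z)\le2\Gamma/n$, so subtracting $\bar Z\bar Z^T$ from $\hat\Gamma$ changes only the constants in Proposition 1.

The next two propositions reduce the trace term when more is known about the sample. The first uses diagonal deletion. Let

$$f_i=n^{-1}\sum_{k\ne i}X_i^TX_kY_k,\qquad \hat\beta_{\rm loo}=\hat\sigma\,\frac{\sum_if_iY_i}{\sum_if_i^2}.$$

**Proposition 2** *Let $h=c_1/n$. For $\delta$-samples, each bound below holds provided that its order tends to 0.*

I. $L(\hat\beta_{\rm loo})=O_p(\sqrt{c_2/n}+\eta h+\delta^2h^2)$.

II. $L(\hat\beta_{\rm loo})=O_p(\sqrt{c_2/n})$ *if the cases are independent.*

If instead the cases are dependent but identically distributed, $\lambda$ can be recovered from marginal moments. Let $U_i=Y_i^2$, $J_i=|X_i|^2$ and $\hat\mu_k=n^{-1}\sum_i(U_i-\bar U)(J_i-\bar J)^k$.

**Proposition 3** *For $\delta$-samples with $\mathrm{var}(Z_i)=\Gamma$ for all $i$, the estimator $4\hat\sigma\hat\mu_1/\hat\mu_2$ has $L=O_p(c_2/\sqrt n)$, provided that this order tends to 0.*

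On $\mathcal B(p,\theta)$ with $\theta\gtrsim\sqrt p$, we have $c_2=O(1)$. Either independence or identical distribution then yields the root-$n$ rate, however large $p$ is.

### 3.4 The lower bound

The idea is that part of the loading vector can be transferred to the noise in (3). This adds a multiple of $\nu\nu^T$ to $A$. If $A$ is Wishart, the right multiple merely adds a degree of freedom, and $\nu$ then looks like a draw from $N(0,A)$. The same data can thus be read as a stronger signal with independent responses, or as a weaker signal with responses that share the dependence of the noise.

**Lemma 2** *Let $m\ge200n$. Let $mA_0\sim W(I_n,m-1)$ and $\nu\sim N(0,I_n)$ be independent, and put $A_1=A_0+\Delta\nu\nu^T$. The law of $(A_1,\nu)$ is within total variation distance $1/20$ of the law of $(A,\nu')$ in each of these cases.*

I. *$\Delta=1/m$, $mA\sim W(I_n,m)$ and $\nu'\mid A\sim N(0,A)$.*

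II. *$0\le\Delta\le1/(40n\sqrt m)$, $mA\sim W(I_n,m-1)$ and $\nu'\mid A\sim N(0,I_n)$.*

PROOF. In case I, write $A_1=GG^T/m$, where $G$ is an $n\times m$ standard normal matrix with first column $\nu$. The matrix $(GG^T)^{-1/2}G$ is independent of $GG^T$ and is distributed as $n$ rows of a uniform orthogonal matrix. Hence $\nu=A_1^{1/2}\xi$, where $\xi$ is independent of $A_1$ and consists of $n$ coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$. Diaconis and Freedman (1987) showed that, for $n\le m-4$, the law of such a $\xi$ is within $2(n+3)/(m-n-3)$ of $N(0,I_n)$. This is less than $1/20$.

In case II, condition on $\nu$ and rotate it onto the first axis. Given the other entries of $mA_0$, the $(1,1)$ entry is a constant plus a $\chi^2_{m-n}$ variable. Passing to $mA_1$ shifts this entry by $m\Delta|\nu|^2$. Shifting a unimodal density by $x$ moves it by at most $x$ times its maximum in total variation, and the $\chi^2_{m-n}$ density is at most $(m-n)^{-1/2}$. Averaging over $\nu$ bounds the distance by $mn\Delta/\sqrt{m-n}\le1/20$. □

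We next check that these Wishart matrices give $\delta$-samples. The singular values of an $n\times k$ standard normal matrix with $k\ge n$ lie in $[\sqrt k-2\sqrt n,\sqrt k+2\sqrt n]$ with probability at least $1-2e^{-n/2}$ (Davidson and Szarek, 2001, Theorem II.13). If $m\ge200n/\delta^2$ and $k\in\{m-1,m\}$, then $x=2\sqrt{n/k}\le\delta/7$, and so $(1+x)^2/(1-x)^2\le1+\delta$. Therefore, when $mA\sim W(I_n,k)$,

$$P\{(1-\delta)I_n\le A/\bar a\le(1+\delta)I_n\}\to1,\qquad \bar a=1+O_p(n^{-1/2}). \tag{8}$$

The second statement holds because $nm\bar a\sim\chi^2_{nk}$.

**Lemma 3** *Let $\rho_3=\min\{1,\eta p/(n\theta)\}$. If $n^{-1/2}+p^{-1/2}=o(\rho_3)$, then $\rho_3$ is out of reach for $\mathcal L(p,\theta)$.*

PROOF. Suppose that $\hat\beta$ has $L=o_p(\rho_3)$ uniformly. Passing to a subsequence, one of the following cases holds for all $n$.

I. $\delta\ge n^{-1/2}$. Take $m=\lceil\max(200n/\delta^2,2p/\theta)\rceil$ and $\Delta=1/m$.

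II. $0<\delta<n^{-1/2}$. Take $m=\lceil200n/\delta^2\rceil$ and $\Delta=\min\{1/(40n\sqrt m),\theta/(2p)\}$.

In both cases $\alpha:=1-\Delta p/\theta$ satisfies $1/2\le\alpha<1$ and $1-\alpha\asymp\rho_3$. Put $\theta_0=\theta$ and $\theta_1=\alpha\theta$.

*Two priors.* Under prior $j\in\{0,1\}$ for model (3), let $\Theta\sim N(0,\theta_jI_p/p)$ independently of $(A,B)$. Under prior 0, let $mA\sim W(I_n,m-1)$ and $B=I_n$. Under prior 1, let $mA\sim W(I_n,m)$ and $B=A$ in case I, and let $(A,B)$ be as under prior 0 in case II.

Under prior $j$ we have $|\Theta|^2=\theta_j\{1+O_p(p^{-1/2})\}$. By (4) and (8), with probability tending to 1 the parameters define a $\delta$-sample from $\mathcal L(p,\theta)$. Also by (4), $L^2\ge\bar b\{\Theta^T(\hat\beta-\beta)\}^2$. Consequently, under prior $j$,

$$\Theta^T\hat\beta=q_j+o_p(\rho_3),\qquad q_j=\theta_j/(1+\theta_j). \tag{9}$$

*One dataset with two readings.* Take $(A_0,\nu)$ as in Lemma 2. Given these, let $\mathbf N_0$ have independent $N(0,A_0)$ columns. Independently draw

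$$\epsilon\sim N(0,I_n),\qquad \Theta_1\sim N(0,\theta_1I_p/p),\qquad z\sim N(0,\Delta I_p).$$

Put $\Theta_0=\Theta_1+z$ and $\mathbf N_1=\mathbf N_0+\nu z^T$, and define

$$\mathbf y=\nu+\epsilon,\qquad \mathbf X=\nu\Theta_0^T+\mathbf N_0=\nu\Theta_1^T+\mathbf N_1. \tag{10}$$

The triple $(\Theta_0,\mathbf X,\mathbf y)$ has exactly the law given by prior 0.

Given $(A_0,\nu,\Theta_1,\epsilon)$, the columns of $\mathbf N_1$ are independent $N(0,A_1)$ vectors. So $(\Theta_1,\mathbf X,\mathbf y)$ is generated from $(A_1,\nu)$ by the same mechanism that generates $(\Theta,\mathbf X,\mathbf y)$ from $(A,\nu)$ under prior 1. By Lemma 2, these two laws are within $1/20$ of each other.

*The readings conflict.* The normal vector $\zeta=\Theta_1-\alpha\Theta_0$ is uncorrelated with $\Theta_0$. It is therefore independent of $(\Theta_0,\nu,\mathbf N_0,\epsilon)$, and hence of the data. It follows that $P(\zeta^T\hat\beta\le0)\ge1/2$.

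Fix $t>0$. By (9), with probability at least $1/2-1/20-o(1)$ we have simultaneously

$$\Theta_1^T\hat\beta\le\alpha\Theta_0^T\hat\beta,\qquad \Theta_0^T\hat\beta\le q_0+t\rho_3,\qquad \Theta_1^T\hat\beta\ge q_1-t\rho_3 .$$

Thus $q_1-\alpha q_0\le2t\rho_3$ for all large $n$. But

$$q_1-\alpha q_0=(1-\alpha)q_0q_1\ge(1-\alpha)/6\asymp\rho_3,$$

which is a contradiction for small $t$. □

The other two terms are present already in random samples, and they follow from standard two-point and normal-prior arguments.

**Lemma 4** *For $\mathcal L(p,\theta)$ and any $\delta$, $\rho_1=n^{-1/2}$ is out of reach. If $p\to\infty$, so is $\rho_2=\min\{1,\sqrt{p/n}/\theta\}$.*

PROOF. We use random samples, which are $\delta$-samples for every $\delta$.

For $\rho_1$, fix $\Sigma=\gamma\gamma^T+I_p$ with $|\gamma|^2=\theta$, and fix $\beta_0\in\mathrm{span}(\gamma)$ with $\|\beta_0\|_\Sigma=1$. Compare $\beta_0$ with $(1+n^{-1/2})\beta_0$, both with unit error variance. The vectors are $n^{-1/2}$ apart in the $\Sigma$ norm. The Kullback–Leibler divergence between the samples is $1/2$, so their total variation distance is at most $1/2$. No estimator can have $L=o_p(n^{-1/2})$ under both.

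For $\rho_2$, use (3) with $A=B=I_n$ and $\Theta\sim N(0,\theta I_p/p)$. The regression is in $\mathcal L(p,\theta)$ with probability tending to 1. Given $\nu$ and the data, $\Theta\sim N(\mu,vI_p)$, where

$$v^{-1}=p/\theta+|\nu|^2,\qquad E(|\mu|^2\mid\nu)=\theta v|\nu|^2 .$$

Let $w$ be a unit vector whose span contains $\hat\beta$. Minimizing the loss over that span gives

$$L^2\ge\frac{|\Theta|^2}{1+|\Theta|^2}-\frac{(w^T\Theta)^2}{1+(w^T\Theta)^2}=\frac{|\Theta|^2-(w^T\Theta)^2}{(1+|\Theta|^2)\{1+(w^T\Theta)^2\}} .$$

Conditionally, the last numerator is $v$ times a noncentral $\chi^2_{p-1}$ variable, so it exceeds $pv/2$ with probability tending to 1. Also $1+|\Theta|^2=O_p(\theta)$ and $(w^T\Theta)^2=O_p(\theta vn)$. Hence

$$L^{-2}=O_p\{\theta(1+\theta vn)/(pv)\}=O_p(1+n\theta^2/p)=O_p(\rho_2^{-2}).\qquad\square$$

Combining Lemmas 3 and 4 gives our main result.

**Theorem 2** *There are universal constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $p\ge1$, $\theta\ge1$ and $0\le\delta\le1$, and put*

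$$\rho=\min\left\{1,\ n^{-1/2}+\frac1\theta\sqrt{\frac pn}+\Big(\delta^2+\frac{\delta}{\sqrt n}\Big)\frac{p}{n\theta}\right\}.$$

*For every estimator $\hat\beta$ there is a $\delta$-sample from a regression in $\mathcal L(p,\theta)$ under which $P\{L(\hat\beta)\ge c\rho\}\ge c$.*

PROOF. Otherwise there is a sequence with $n\to\infty$ along which some estimator has $L=o_p(\rho)$ uniformly. Since $\rho_j\le\rho\le\rho_1+\rho_2+\rho_3$, we may pass to a subsequence on which each $\rho_j/\rho$ converges, and at least one limit is positive. Take the first such $j$.

If $j=1$, Lemma 4 is contradicted. If $j=2$, then $\rho_1=o(\rho_2)$ forces $p\to\infty$, and Lemma 4 is again contradicted. If $j=3$, then $\rho_1+\rho_2=o(\rho_3)$. In particular $\sqrt{p/n}=o(\eta p/n)$, so $p/n\to\infty$. Thus $n^{-1/2}+p^{-1/2}=o(\rho_3)$, and Lemma 3 is contradicted. □

Under the priors of Lemma 3, Bernstein's inequality and a union bound show that all entries of $A-I_n$ and $B-I_n$ are uniformly $O_p\{\delta(\log n/n)^{1/2}\}$. The least favorable cases are therefore nearly uncorrelated in pairs and nearly identically distributed.

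### 3.5 Consequences

The first corollary combines Theorem 1(I) with Theorem 2.

**Corollary 1** *Fix $\delta\in(0,1]$, and let $\rho_*=n^{-1/2}+\sqrt{p/n}/\theta+p/(n\theta)$.*

I. *If $\rho_*\to0$, it is the minimax rate for $\mathcal B(p,\theta)$ and for $\mathcal L(p,\theta)$, and PLS attains it.*

II. *If $\rho_*$ is bounded away from 0, no estimator is uniformly consistent on either class.*

Thus every rate in Corollaries 1–3 of CF is minimax. For example, let $p\asymp n^a$ with $a\ge1$, and let $\theta\asymp p^s$. Root-$n$ prediction is possible exactly when $a(1-s)\le1/2$, and consistent prediction exactly when $a(1-s)<1$. These are the boundaries that CF found for PLS. Our classes restrict the size of the signal only; assuming that $\sigma$ has many zero elements would define a different problem.

The next corollary describes the passage to random sampling. It follows from Theorem 2 and Proposition 2(I), because $\delta^2h^2=O(\eta h)$ when $h$ is bounded.

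**Corollary 2** *Let $\delta\in[0,1]$ vary with $n$. If $p=O(n\theta)$ and $\rho\to0$, then $\rho$ is the minimax rate for $\mathcal B(p,\theta)$. It is attained by $\hat\beta_{\rm loo}$, which uses neither $\delta$ nor $\theta$.*

To illustrate, take $p=n^2$ and $\theta=n$. The minimax rate is $n^{-1/2}+\delta^2$ for $\delta\to0$, so root-$n$ prediction survives exactly when $\delta=O(n^{-1/4})$. For fixed $\delta>0$ no estimator is uniformly consistent. Yet Propositions 2(II) and 3 restore the root-$n$ rate if the cases are known to be independent, or known to be identically distributed.

With somewhat weaker signals, even detection fails.

**Corollary 3** *Let $1\le\theta\le\delta^2p/(200n)$. In $\delta$-samples, consider testing $\sigma=0$ against $\mathcal L(p,\theta)$, where $R^2\ge0.1$. For every test, the largest type I and type II error probabilities sum to at least $0.95-o(1)$.*

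PROOF. Use (10) with $m=\lceil p/\theta\rceil$, $\Delta=1/m$ and $\Theta_1=0$. The first reading has $|\Theta_0|^2/\theta\to1$ in probability. By (8), it is a $\delta$-sample from $\mathcal L(p,\theta)$ with probability tending to 1. By Lemma 2(I), the law of the data is within $1/20$ of that from (3) with $\Theta=0$ and $mA=mB\sim W(I_n,m)$. With probability tending to 1, the latter is a $\delta$-sample with $\sigma=0$. □

This covers tests based on cross-validation or permutations. Finally, we allow large noise eigenvalues, and here PLS can be improved.

**Corollary 4** *Fix $\delta\in(0,1]$, and assume that the rates below tend to 0.*

I. *Let $\bar c_1,\bar c_2\ge2$. Consider regressions of any dimension with $1/4\le\lambda\le6$, $c_1\le\bar c_1$ and $c_2\le\bar c_2$. The minimax rate is*
$$\{\min(\bar c_1,\bar c_2)/n\}^{1/2}+\bar c_1/n .$$
*It is attained by $\hat\beta_\kappa$ with $\kappa=1$, and also by PLS if $\bar c_2=O(\bar c_1)$.*

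II. *Fix $k\ge1$. Consider regressions with $p+k$ predictors and $\theta/4\le\lambda\le6\theta$, in which $k$ noise eigenvalues equal $p$ and the rest are at most 2. The minimax rate is still $\rho_*$, and $\hat\beta_\kappa$ attains it with $\kappa=\theta$. In contrast, PLS has $L^{-1}=O_p(1+\theta\sqrt n/p)$ even in random samples.*

PROOF. The upper bounds follow from Theorem 1. In part I we use $d_2\le\min(c_1,c_2)$. In part II, each large eigenvalue adds at most 1 to $d_1$ and $d_2$.

For the lower bound in part I, put $b=\min(\bar c_1,\bar c_2)$, $\theta=\bar c_1/b$ and $p=\lceil\bar c_1^2/(128b)\rceil$. On $\mathcal L(p,\theta)$ we have $c_j\le1+(p-1)(8/\theta)^j$, which gives $c_1\le\bar c_1$ and $c_2\le b$. Dividing $X$ by $\sqrt\theta$ therefore embeds $\mathcal L(p,\theta)$ in the class. Since $p/\theta\ge\bar c_1/128$ and $p/\theta^2\ge b/128$, Theorem 2 gives the claim.

For the lower bound in part II, append $k$ independent $N(0,p)$ predictors to each case of a sample from $\mathcal L(p,\theta)$. Deleting the corresponding coordinates of an estimator cannot increase its loss, so Theorem 2 applies.

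For PLS, scale so that $\lambda=1$, and let $v$ be a unit noise eigenvector with eigenvalue $\omega\asymp p/\theta$. Minimizing the loss over multiples of $\hat\sigma$ gives

$$L^{-2}\le|\beta|^{-2}\left\{1+\frac{(\ell^T\hat\sigma)^2}{\omega(v^T\hat\sigma)^2}\right\}.$$

In a random sample, $\ell^T\hat\sigma=O_p(1)$ and $v^T\hat\sigma\mid\mathbf y\sim N(0,\omega|\mathbf y|^2/n^2)$. The claim follows. □

Part I identifies all the room for improvement in Theorem 1 of CF, viewed as a bound in terms of $c_1$ and $c_2$: one may replace $c_2$ by $\min(c_1,c_2)$, and nothing more. Part II shows that the rate $p/(\theta\sqrt n)$ in their Corollary 4 is correct for PLS, but is not minimax when $\theta=o(p)$.

## 4 Conclusions

Under exact random sampling, the trace term is a bias that is easily removed. Under approximate random sampling it reflects a real ambiguity, because dependence shared by the response and the noise can imitate signal. For fixed $\delta$ and bounded noise eigenvalues, uncorrected PLS has the best rate that this ambiguity allows.

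The results assume normality and one component, and they concern worst cases over classes rather than each noise spectrum separately. They apply to linear rules, as does $D_N$. A rule that is nonlinear in $X_N$ could use the independent new case as additional information about $\Sigma$, and we claim no bound for such rules. We also have not determined the minimax rate in general when $\delta\to0$ and $p/(n\theta)\to\infty$ together.

## Supplement

We use two facts about normal vectors. First, if $g,g'\in\mathbb R^n$ are jointly normal with mean 0, then

$$\mathrm{var}(g^Tg')=\mathrm{tr}\{\mathrm{var}(g)\mathrm{var}(g')\}+\mathrm{tr}\{\mathrm{cov}(g,g')^2\}\le2n\|\mathrm{var}(g)\|\,\|\mathrm{var}(g')\|. \tag{11}$$

Second, the Gaussian Poincaré inequality and (2) imply that any polynomial $F$ of a $\delta$-sample satisfies

$$\mathrm{var}(F)\le2\sum_{k=1}^nE\|\nabla_{Z_k}F\|_\Gamma^2. \tag{12}$$

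**Proof of Proposition 1.** For (5), apply (11) and (2) with $g=(b^TZ_i)_i$ and $g'=(a^TZ_i)_i$, and sum over the rows $b^T$ of $M$.

For random samples, (6) is the bound of Koltchinskii and Lounici (2017) up to constants. We adapt the decoupling proof in van Handel (2017). Let $K$ have rows $(MZ_i)^T$, and let $K'$ be an independent copy. The matrices $(K\pm K')/\sqrt2$ are again independent copies of $K$, so Jensen's inequality gives

$$E\|K^TK-nS\|\le E\|K^TK-K'^TK'\|\le2E\|K^TK'\|.$$

By (2), adding a suitable independent centered normal matrix to $K$ gives the law of $\sqrt2\,GS^{1/2}$, with $G$ standard normal. The same holds for $K'$. Two more applications of Jensen's inequality give

$$E\|K^TK'\|\le2E\|S^{1/2}G^TG'S^{1/2}\|.$$

For fixed $P$ and $Q$, the Chevet–Gordon inequality states that $E\|PGQ\|\le\|P\|\|Q\|_F+\|P\|_F\|Q\|$ (Halko et al., 2011, Proposition 10.1). Applying it first to $G$ and then to $G'$ bounds the last expectation by $2(n\|S\|\,\mathrm{tr}\,S)^{1/2}+\mathrm{tr}\,S$. □

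**Proof of Proposition 2.** Take $\lambda=1$, and put $x_i=\ell^TX_i$, $e_i=\ell_0^TX_i$ and $r=|\sigma|\asymp1$. Let $H$ have zero diagonal and off-diagonal entries $E(e_i^Te_k)/n$. Define

$$F_i=\sum_{k\ne i}\{e_i^Te_k-E(e_i^Te_k)\}Y_k .$$

Then

$$f_i=x_i(x^T\mathbf y/n)-x_i^2Y_i/n+(H\mathbf y)_i+F_i/n .$$

The polynomial $F_i$ is odd, so it has mean 0. Since $\Gamma$ is block diagonal between $(Y,\ell^TX)$ and $\ell_0^TX$, (12) gives

$$\tfrac12EF_i^2\le E\Big\|\sum_{k\ne i}e_kY_k\Big\|_{\Omega_0}^2+\sum_{k\ne i}E\big(Y_k^2\|e_i\|_{\Omega_0}^2\big)+\mathrm{var}(Y)\sum_{k\ne i}\mathrm{var}(e_i^Te_k).$$

We have $E\|e_i\|^2_{\Omega_0}\le2c_2$. So $E(Y_k^2\|e_i\|^2_{\Omega_0})=O(c_2)$ for all $i,k$, and (12) gives $\mathrm{var}(e_i^Te_k)\le8c_2$. The first term is $O(nc_2)$, by (5) and $\ell_0^T\sigma=0$, after restoring the summand $k=i$. Thus $EF_i^2=O(nc_2)$. Since also $x^T\mathbf y/n=r+O_p(n^{-1/2})$, we obtain

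$$f=rx+H\mathbf y+g,\qquad |g|^2/n=O_p(c_2/n).$$

By (2), the full matrix with entries $E(e_i^Te_k)/n$ is within $\delta h$ of a multiple of $I_n$ in spectral norm. Hence $\|H\|\le2\delta h$, and $|H\mathbf y|^2/n=O_p(\delta^2h^2)$.

For $v\in\{x,\mathbf y\}$, (2) also shows that $E(\mathbf yv^T)$ is within $O(\delta)$ of a multiple of $I_n$. Because $\mathrm{tr}\,H=0$, it follows that $E(v^TH\mathbf y)=O(n\delta^2h)$. By (11), $\mathrm{var}(v^TH\mathbf y)=O(n\delta^2h^2)$. Therefore $v^TH\mathbf y/n=O_p(\eta h)$.

Let $\varepsilon$ be the order in part I. We have shown that $f^T\mathbf y/n$ and $|f|^2/n$ both equal $r^2+O_p(\varepsilon)$. So $\hat\beta_{\rm loo}=\{1+O_p(\varepsilon)\}\hat\sigma$, and $\|\hat\sigma-\beta\|_\Sigma=O_p(\sqrt{c_2/n})$ by (5). For independent cases $H=0$, which gives part II. □

**Proof of Proposition 3.** Take $\lambda=1$, and let $\tilde U$ and $\tilde J$ be $Y^2$ and $|X|^2$ centered at their means. The cumulants of normal quadratic forms give

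$$E(\tilde U\tilde J)=2|\sigma|^2,\qquad E(\tilde U\tilde J^2)=8\sigma^T\Sigma\sigma=8|\sigma|^2,\qquad E\tilde J^2=2c_2 .$$

For a polynomial $\phi$ of degree at most 6, its Hermite expansion gives $E\|\nabla\phi(Z)\|_\Gamma^2\le6\,\mathrm{var}\{\phi(Z)\}$. By (12), the sample average of $\phi$ has variance at most $12\,\mathrm{var}\{\phi(Z)\}/n$.

Gaussian hypercontractivity gives $E(\tilde U^{2j}\tilde J^{2k})=O(c_2^k)$ for $j\le1$ and $k\le2$. So the sample average of $\tilde U^j\tilde J^k$ is within $O_p(c_2^{k/2}n^{-1/2})$ of its mean. Expanding $\hat\mu_1$ and $\hat\mu_2$ in these averages yields

$$\hat\mu_1=2|\sigma|^2+O_p(c_2/\sqrt n),\qquad \hat\mu_2=8|\sigma|^2+O_p(c_2/\sqrt n).$$

Hence $4\hat\mu_1/\hat\mu_2=1+O_p(c_2/\sqrt n)$, and (5) completes the proof. □
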